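\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\rb}{\mathbf{r}}
\DeclareMathOperator{\Post}{Post}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\rank}{rank}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
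\newtheorem{remark}{Remark}

\begin{document}
\title{Algebraic Methods for Computing Polynomial Invariants of
Recursive Programs with Finitely Many Calling Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial invariant is an equation that the variables of a program
satisfy at a given location, however the execution gets there. For
branching polynomial loops with inequation guards, Bayarmagnai, Mohammadi
and Pr\'ebet compute all invariants in a given finite-dimensional space
$E$, as a function of the initial value. We extend their theorem to
programs with recursive procedures, under one hypothesis: as the initial
value ranges over an irreducible variety $V$, the arguments of the calls
sweep out only finitely many varieties. Our algorithm finds the invariants
in $E$ for every initial value outside a computed proper subvariety of
$V$. It finds them for every initial value in $V$ if the hypothesis also
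holds on the subvarieties of $V$, as it does for all branching loops.

The hypothesis holds on $\C^n$ for every recursive program with $n$ global
variables whose updates have nonzero Jacobian determinant. For these
programs we bound the length of the runs that must be examined by a tower
of exponentials, and we note that no algorithm can remove the exceptional
subvariety. For branching loops with such updates, and for arbitrary
single-path loops, fewer than $\dim E+n$ iterations suffice for the initial
values outside a hypersurface. This gives a randomized polynomial-time
algorithm for those initial values.
\end{abstract}

\section{Introduction}

To prove a program correct, one usually needs relations among its variables
that no execution can violate. When the program computes with polynomials,
it is natural to look for polynomial equations, called polynomial
invariants. A common approach fixes a finite-dimensional space
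$E\subset\C[x_1,\dots,x_n]$, with basis $\gb=(g_1,\dots,g_m)$, and asks for
all invariants in $E$.

Bayarmagnai, Mohammadi and Pr\'ebet \cite{BMP} solve this problem for loops
with a guard $h\neq0$ and a body that applies one of several polynomial
maps, chosen nondeterministically. Their main result
\cite[Theorems 4.2 and 4.18]{BMP} is an algorithm producing a polynomial
matrix $M$ such that
\begin{equation}\label{eq:kernel}
 I_{\mP(a),E}=\Big\{\sum_{i=1}^m b_ig_i \;\Big|\; b\in\ker M(a)\Big\}
\end{equation}
for every $a\in\C^n$. Here $I_{\mP(a),E}$ is the space of invariants in $E$
of the program $\mP$ started at $a$.

In this paper we study the same problem for programs with recursive
procedures, such as
\begin{equation}\label{eq:dyck}
\boxed{\ \textbf{procedure } S:\quad \textbf{if } \ast \textbf{ then }
\{\,x\gets F_1(x);\ \textbf{call } S;\ x\gets F_2(x);\ \textbf{call } S\,\}\ }
\end{equation}
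where $\ast$ is a nondeterministic choice. The runs of \eqref{eq:dyck} are
the well-bracketed words in $F_1$ and $F_2$. The method of \cite{BMP} pulls
a variety back one update at a time, so it cannot match a return with its
call. Moreover, the second call is entered at a state that depends on the
whole run of the first.

\medskip\noindent\textbf{Related works.}
M\"uller-Olm and Seidl computed invariants of bounded degree for polynomial
programs without procedures \cite{MSa} and for affine programs with
procedures \cite{MSb}. Invariants of unbounded degree for some recursive
affine programs are treated in \cite{ANSW}. Sound analyses of polynomial
programs with procedures appear in \cite{Col,MPS}. We take from this line
of work the idea of summarizing a procedure by polynomial relations between
its input and its output. Keeping one summary per calling context goes back
to Sharir and Pnueli \cite{SP}.

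The closest complete methods concern polynomial grammars, which correspond
to procedures that return values but take no arguments. Seidl, Maneth and
Kemper \cite{SMK} decide their zeroness by searching in parallel for a
counterexample and for an inductive certificate, and we use the same scheme.
Schmude \cite[Theorem 16 and Lemma 22]{Sch} adds either a bounded number of
substitutions of one grammar into another, or fixed substitutions that
induce field automorphisms. Neither extension allows the result of one call
to be passed to another inside the recursion, as in \eqref{eq:dyck}. He
also shows that unrestricted substitution leads to undecidability, even if
used once \cite[Theorem 19]{Sch}. To our knowledge, no earlier method is
complete for \eqref{eq:dyck} with arbitrary dominant maps $F_1,F_2$ and
symbolic initial values.

As for complexity, testing a single invariant of a branching loop is
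Ackermann-hard \cite{BDSW}. Primitive recursive bounds are given in
\cite{NY} for one dimension-preserving map and in \cite{BDSW} for
invertible branches, in both cases without recursion. Invariants of loops
are interpolated from sample runs in \cite{MX}, and symbolic initial values
are used in \cite{CDMP} to bound the depth of rational recurrences.

\medskip\noindent\textbf{Our contributions.}
In Section~\ref{sec:summaries}, we attach to each call the Zariski closure
of its possible arguments along a given run, as the initial value ranges
over an irreducible variety $V$. We call a program \emph{finitary on $V$}
if only finitely many such closures occur. In Section~\ref{sec:testing}, we
show that the summaries of a finitary program can be composed without loss
of information.

Section~\ref{sec:generating} contains the main result,
Theorem~\ref{thm:main}. For a program that is finitary on $V$, it computes
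a matrix satisfying \eqref{eq:kernel} outside an explicit proper subvariety
of $V$. If the program is also finitary on the subvarieties of $V$, there
are no exceptions. Branching loops are finitary on every irreducible
variety, so the computability statements of \cite[Theorems 4.2 and
4.18]{BMP} are special cases.

In Section~\ref{sec:nonsingular}, we consider recursive programs with
global variables whose updates have nonzero Jacobian determinant.
Theorem~\ref{thm:tower} shows that, for initial values outside a proper
subvariety of $\C^n$, the runs of length at most a tower of $4m(n+2)$
exponentials determine the invariants in $E$.

In Section~\ref{sec:loops}, we return to loops. The cost estimate of
\cite[Theorem 4.2]{BMP} is exponential in $m^2$ and in a stabilization
index, for which only Ackermann-type general bounds are quoted there.
Theorem~\ref{thm:loops} obtains \eqref{eq:kernel} in randomized polynomial
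time for all $a$ outside a computed hypersurface. It applies to every
single-path loop, and to branching loops whose updates have nonzero
Jacobian determinant.

\section{The summaries of a procedure}\label{sec:summaries}

In this section, we define the programs and their summaries, and prove two
geometric lemmas. Varieties are affine and may be reducible, components are
irreducible components, and a bar over a set denotes its Zariski closure.
The polynomials $g_i$ and those occurring in programs have rational
coefficients.

\subsection{Programs, runs and contexts}

\begin{definition}
A \emph{program} $\mP$ in the variables $x=(x_1,\dots,x_n)$ is a finite set
of \emph{procedures}, one of which is the main procedure $S$. Each
procedure has finitely many alternative \emph{bodies}. A body is a finite,
possibly empty, sequence of statements of two kinds.
\begin{itemize}
\item An \emph{update} $[h,F]$ requires $h(x)\ne0$ and performs
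$x\gets F(x)$.
\item A \emph{call} $[G,B,H]$ runs the procedure $B$ from the state $G(x)$,
obtains a final state $y$, and performs $x\gets H(x,y)$.
\end{itemize}
Here $h$ is a polynomial, and $F,G\colon\C^n\to\C^n$ and
$H\colon\C^{2n}\to\C^n$ are polynomial maps. A call is \emph{plain}, and is
written $B$, if $G(x)=x$ and $H(x,y)=y$.
\end{definition}

Plain calls model global variables. General calls also model parameters,
local variables and return values.

\begin{definition}
A \emph{run} $\tau$, with its guard $h_\tau$ and its map $F_\tau$, is
defined inductively. The empty sequence has one run, with guard $1$ and the
identity map. Let $\tau$ be a run of a sequence $\alpha$.
\begin{itemize}
\item It extends to a run $\tau'$ of $\alpha[h,F]$, with
$h_{\tau'}=h_\tau\cdot(h\circ F_\tau)$ and $F_{\tau'}=F\circ F_\tau$.
\item Together with a run $\rho$ of $B$, it gives a run $\tau\rho$ of
$\alpha[G,B,H]$, with
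\[
h_{\tau\rho}=h_\tau\cdot(h_\rho\circ G\circ F_\tau),\qquad
F_{\tau\rho}=H(F_\tau,\;F_\rho\circ G\circ F_\tau).
\]
\end{itemize}
A run of a procedure is a run of one of its bodies. For $a\in\C^n$, we set
\[
I_{\mP(a),E}=\{g\in E\mid h_\tau(a)\,g(F_\tau(a))=0
\text{ for every run $\tau$ of $S$}\}.
\]
\end{definition}

These are the invariants at the exit of $S$. The branching loop with guard
$h\ne0$ and branches $F_1,\dots,F_k$ is the program whose only procedure
$S$ has the empty body and the bodies $S\,[h,F_i]$ for $1\le i\le k$. Its
runs correspond to the words over $\{1,\dots,k\}$, and $I_{\mP(a),E}$ is
the space of loop invariants studied in \cite{BMP}.

A run $\tau$ is \emph{live} on an irreducible variety $W$ if $h_\tau$ does
not vanish identically on $W$.

\begin{definition}\label{def:context}
Let $V\subset\C^n$ be an irreducible variety. The \emph{contexts} of
$(\mP,V)$ form the smallest set of pairs that contains $(S,V)$ and is
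closed under the following rule. If $(A,W)$ is a context, $\alpha[G,B,H]$
is a prefix of a body of $A$, and $\tau$ is a run of $\alpha$ live on $W$,
then $\big(B,\overline{G(F_\tau(W))}\big)$ is a context. The program is
\emph{finitary on $V$} if there are finitely many contexts.
\end{definition}

We call a program \emph{nonsingular} if all its calls are plain and, for
each update $[h,F]$, both $h$ and the Jacobian determinant of $F$ are
nonzero polynomials. The condition on $h$ is harmless, since bodies
containing a zero guard can be deleted. The condition on $F$ says that $F$
is dominant, that is, has dense image.

\begin{example}\label{ex:classes}
The following programs are finitary.
\begin{itemize}
\item[(a)] A branching loop, with arbitrary guard and branches, is finitary
on every irreducible $V$. Its only context is $(S,V)$.
\item[(b)] A nonsingular program is finitary on $\C^n$, because all the
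maps $F_\tau$ are dominant. This covers \eqref{eq:dyck} for dominant
$F_1,F_2$.
\item[(c)] Let $x=(u,z)$ with $u\in\C^r$. Suppose that no statement changes
$u$, and that each call has $G(u,z)=(\gamma(u),0)$ for some dominant
$\gamma$. Then the program is finitary on $\C^r\times\{0\}$, whatever it
does to $z$. For $r=0$, this includes polynomial grammars.
\end{itemize}
\end{example}

\subsection{Properties of the summaries}

For an irreducible variety $W\subset\C^n$, the graph
$\Gamma_\tau(W)=\{(a,F_\tau(a))\mid a\in W\}$ is irreducible.

\begin{definition}
Let $\alpha$ be a procedure or a sequence of statements. Its
\emph{summary} $R(\alpha,W)\subset W\times\C^n$ is the closure of the union
of the graphs $\Gamma_\tau(W)$, over the runs $\tau$ of $\alpha$ that are
live on $W$.
\end{definition}

\begin{lemma}\label{lem:dense}
Let $R$ be the closure of a union of irreducible varieties $\Gamma_i$. Let
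$Z$ be a component of $R$, and let $q$ be a polynomial that does not vanish
identically on $Z$. Then the union of those $\Gamma_i\subset Z$ on which
$q$ does not vanish identically is dense in $Z$.
\end{lemma}
\begin{proof}
Let $Z_1$ be the closure of this union, $Z_2$ the zero set of $q$ in $Z$,
and $Z_3$ the union of the other components of $R$. Each $\Gamma_i$ lies in
a component of $R$, hence in $Z_1\cup Z_2\cup Z_3$. So $Z$ lies in this
closed set. It is irreducible and lies in neither $Z_2$ nor $Z_3$, so
$Z=Z_1$.
\end{proof}

Let $\varphi\colon Z\to W$ be a dominant polynomial map between irreducible
varieties, and let $R\subset W\times\C^n$ be a variety. We write
$\varphi^\circ R$ for the union of those components of
\[
T=\{(z,y)\in Z\times\C^n\mid(\varphi(z),y)\in R\}
\]
whose projection to $Z$ is dominant.

\begin{lemma}\label{lem:base}
With this notation, the following hold.
\begin{itemize}
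\item[$(a)$] If $R$ contains the graph of a polynomial map
$f\colon W\to\C^n$, then $\varphi^\circ R$ contains the graph of
$f\circ\varphi$.
\item[$(b)$] If $R$ is the closure of the union of the graphs of polynomial
maps $f_\rho\colon W\to\C^n$, then $\varphi^\circ R$ is the closure of the
union of the graphs of the maps $f_\rho\circ\varphi$.
\end{itemize}
\end{lemma}
\begin{proof}
$(a)$ The graph of $f\circ\varphi$ is irreducible, lies in $T$, and
projects onto $Z$.

$(b)$ One inclusion follows from $(a)$. For the other, let $Q\in\C[Z][y]$
vanish on the graphs of all the $f_\rho\circ\varphi$. Since $\varphi$ is
dominant, we may regard $\C(W)$ as a subfield of $\C(Z)$. Among the
coefficients of $Q$, choose a basis $e_1,\dots,e_r$ of their span over
$\C(W)$. Clearing denominators gives a nonzero $c\in\C[W]$ and polynomials
$Q_j\in\C[W][y]$ with
\[
cQ=e_1Q_1+\dots+e_rQ_r .
\]
Substituting $y=f_\rho$ yields $\sum_j e_jQ_j(f_\rho)=0$, where
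$Q_j(f_\rho)\in\C[W]$. By linear independence, $Q_j(f_\rho)=0$ for all $j$
and $\rho$. Hence each $Q_j$ vanishes on $R$, and $cQ$ vanishes on $T$. On
a component of $T$ that dominates $Z$, the function $c$ is not identically
zero, so $Q$ vanishes there.
\end{proof}

\begin{remark}
Dominance is essential in $(b)$. The graphs of the maps $x\mapsto x^j$,
$j\ge1$, are dense in $\C^2$, but over $x=1$ they all pass through one
point. This is why we keep a separate summary for each context.
\end{remark}

\section{Testing summaries}\label{sec:testing}

We do not attempt to compute the summaries. Instead, we give a decidable
test which accepts only upper bounds for them, and which accepts the true
summaries of a finitary program.

A \emph{table} $\mR$ is a finite set of pairs $(A,W)$, where $A$ is a
procedure and $W\subset\C^n$ is an irreducible variety, together with a
variety $\mR(A,W)\subset W\times\C^n$ for each pair. For such a pair and a
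prefix $\alpha$ of a body of $A$, we define a variety
$\Post(\alpha,W)\subset W\times\C^n$. For the empty prefix it is
$\{(a,a)\mid a\in W\}$. When a statement is appended to $\alpha$, we take
the union of the following sets over the components $Z$ of
$\Post(\alpha,W)$.
\begin{itemize}
\item For an update $[h,F]$, take the closure of
$\{(a,F(x))\mid(a,x)\in Z,\ h(x)\ne0\}$.
\item For a call $[G,B,H]$, define $\varphi$ on $Z$ by $\varphi(a,x)=G(x)$,
and let $W'=\overline{\varphi(Z)}$. If $(B,W')$ is not in the table, the
construction \emph{fails}. Otherwise, take the closure of
\[
\{(a,H(x,y))\mid(a,x,y)\in\varphi^\circ\mR(B,W')\}.
\]
\end{itemize}

\begin{definition}
A table is \emph{inductive} if, for each of its pairs $(A,W)$ and each body
$\alpha$ of $A$, the construction does not fail and
$\Post(\alpha,W)\subset\mR(A,W)$.
\end{definition}

Tables defined over $\Qb$ can be enumerated, and one can decide whether
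such a table is inductive. Indeed, this requires only elimination,
inclusion tests and decomposition into components, all of which are
effective over $\Qb$ \cite{CLO,GTZ}.

\begin{proposition}\label{prop:sound}
If $\mR$ is inductive, then $R(A,W)\subset\mR(A,W)$ for each of its pairs.
\end{proposition}
\begin{proof}
We show that every run of $\alpha$ live on $W$ has its graph in
$\Post(\alpha,W)$, for all pairs $(A,W)$ of the table and all prefixes
$\alpha$ of bodies of $A$. The proof is by induction on the construction of
the run, and the empty sequence is clear.

Consider a live run that extends a run $\tau$ of $\alpha$ by one statement.
Then $\tau$ is live on $W$. By induction, the irreducible set
$\Gamma_\tau(W)$ lies in a component $Z$ of $\Post(\alpha,W)$.

If the statement is $[h,F]$, then $h(F_\tau(a))\ne0$ for $a$ in a dense
subset of $W$. So a dense subset of $\Gamma_{\tau'}(W)$, and therefore all
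of it, lies in $\Post(\alpha[h,F],W)$.

If the statement is $[G,B,H]$, write the run as $\tau\rho$. We have
$G(F_\tau(W))\subset W'$, and $h_\rho$ does not vanish identically on
$G(F_\tau(W))$. Thus $\rho$ is live on $W'$. The induction hypothesis and
the inductiveness of $\mR$ give $\Gamma_\rho(W')\subset\mR(B,W')$. By
Lemma~\ref{lem:base}$(a)$, the point $(a,x,F_\rho(G(x)))$ lies in
$\varphi^\circ\mR(B,W')$ for every $(a,x)\in Z$. Taking $x=F_\tau(a)$ shows
that $\Gamma_{\tau\rho}(W)\subset\Post(\alpha[G,B,H],W)$.
\end{proof}

\begin{proposition}\label{prop:exact}
Let $\mP$ be finitary on $V$. Then the contexts of $(\mP,V)$, with
$\mR(A,W)=R(A,W)$, form an inductive table. It is defined over $\Qb$ if $V$
is.
\end{proposition}
\begin{proof}
Fix a context $(A,W)$. We prove, by induction on the length of a prefix
$\alpha$ of a body of $A$, that the construction does not fail and that
$\Post(\alpha,W)=R(\alpha,W)$. This suffices, since
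$R(\alpha,W)\subset R(A,W)$ when $\alpha$ is a body. The empty prefix is
clear. Assume the claim for $\alpha$, let $\beta$ be $\alpha$ followed by
one statement, and let $Z$ be a component of $R(\alpha,W)$. Below, $\tau$
ranges over the runs of $\alpha$ that are live on $W$ and satisfy
$\Gamma_\tau(W)\subset Z$.

Suppose that the statement is $[h,F]$. If $h(x)$ vanishes on $Z$, then $Z$
contributes nothing. Otherwise, by Lemma~\ref{lem:dense}, the graphs
$\Gamma_\tau(W)$ on which $h(x)$ is not identically zero have dense union
in $Z$. For these $\tau$, the extended run is live, because $W$ is
irreducible. By continuity, $(a,x)\mapsto(a,F(x))$ maps $Z$ into
$R(\beta,W)$.

Suppose that the statement is $[G,B,H]$. By Lemma~\ref{lem:dense} with
$q=1$, the variety $W'$ is the closure of the union of the varieties
$\overline{G(F_\tau(W))}$. Only finitely many of these are distinct, since
$\mP$ is finitary. As $W'$ is irreducible, it equals one of them. So
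$(B,W')$ is a context, and the construction does not fail.

By Lemma~\ref{lem:base}$(b)$, the variety $\varphi^\circ R(B,W')$ is the
closure of the union of the graphs of the maps $F_\rho\circ\varphi$, where
$\rho$ is a run of $B$ live on $W'$. Fix such a run. The polynomial
$h_\rho\circ\varphi$ is not identically zero on $Z$. By
Lemma~\ref{lem:dense}, the graphs $\Gamma_\tau(W)$ for which $\tau\rho$ is
live on $W$ have dense union in $Z$. The map
\[
(a,x)\longmapsto\big(a,\,H(x,F_\rho(G(x)))\big)
\]
sends each of them onto $\Gamma_{\tau\rho}(W)\subset R(\beta,W)$, so it
sends $Z$ into $R(\beta,W)$. Taking the closure of the union over $\rho$,
we see that the contribution of $Z$ lies in $R(\beta,W)$.

In both cases, $\Post(\beta,W)\subset R(\beta,W)$. The reverse inclusion is
the inductive step in the proof of Proposition~\ref{prop:sound}. The two
inclusions used there, $\Gamma_\tau(W)\subset\Post(\alpha,W)$ and
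$\Gamma_\rho(W')\subset\mR(B,W')$ for live runs, now hold by the definition
of the summaries.

Finally, if $V$ is defined over $\Qb$, then all the varieties in the table
are closures of sets of $\Qb$-points, so they are defined over $\Qb$.
\end{proof}

\section{Generating polynomial invariants}\label{sec:generating}

In this section, we use inductive tables to recognize when enough runs have
been examined. We then show that the restrictions in the resulting theorem
cannot be dropped.

\subsection{Finitary programs}

Let $M_\infty$ be the matrix, usually infinite, with one row
\[
\rb_\tau=h_\tau\cdot(g_1\circ F_\tau,\dots,g_m\circ F_\tau)
\]
for each run $\tau$ of $S$. By definition, $M_\infty$ satisfies
\eqref{eq:kernel} for every $a$.

\begin{definition}
A matrix $M$ made of finitely many rows of $M_\infty$ is \emph{complete} on
an irreducible variety $V$ if it has the same rank $r$ as $M_\infty$ over
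$\C(V)$. Its \emph{exceptional set} is the proper subvariety
$\Exc(M,V)=\{a\in V\mid\rank M(a)<r\}$.
\end{definition}

\begin{lemma}\label{lem:complete}
Let $M$ be complete on $V$.
\begin{itemize}
\item[$(a)$] Equation \eqref{eq:kernel} holds for every
$a\in V\setminus\Exc(M,V)$.
\item[$(b)$] For $b\in\C[V]^m$, the polynomial $\sum_i b_i(a)g_i$ lies in
$I_{\mP(a),E}$ for every $a\in V$ if and only if $Mb=0$ on $V$.
\end{itemize}
\end{lemma}
\begin{proof}
All minors of $M_\infty$ of order $r+1$ vanish on $V$. Hence, if
$\rank M(a)=r$, the rows of $M(a)$ span those of $M_\infty(a)$. This proves
$(a)$. Part $(b)$ holds because $M$ and $M_\infty$ have the same kernel
over $\C(V)$.
\end{proof}

Fix an enumeration $\mR_1,\mR_2,\dots$ of the tables defined over $\Qb$.

\begin{algorithm}[H]
\caption{\textsf{RecursiveMatrix}}\label{alg:rec}
\begin{algorithmic}[1]
\Require A program $\mP$, a basis $\gb$ of $E$, and an irreducible variety
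$V$ defined over $\Qb$.
\Ensure A matrix that is complete on $V$.
\For{$\ell=1,2,\dots$}
\State $M\gets$ the rows $\rb_\tau$ of the runs of $S$ that execute at most
$\ell$ calls;
\State $(b^1,\dots,b^t)\gets$ a basis of $\ker M$ over $\Qb(V)$, with
polynomial entries;
\State $P_j(a,x)\gets\sum_i b^j_i(a)g_i(x)$ for $1\le j\le t$;
\For{each inductive $\mR\in\{\mR_1,\dots,\mR_\ell\}$ that contains $(S,V)$}
\If{$P_1,\dots,P_t$ vanish on $\mR(S,V)$} \Return $M$;
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\mP$ be a program, and let $V\subset\C^n$ be an irreducible variety
defined over $\Qb$.
\begin{itemize}
\item[$(a)$] If Algorithm~\ref{alg:rec} stops, its output $M$ is complete
on $V$. In particular, \eqref{eq:kernel} holds for every
$a\in V\setminus\Exc(M,V)$.
\item[$(b)$] If $\mP$ is finitary on $V$, then Algorithm~\ref{alg:rec}
stops.
\item[$(c)$] If $\mP$ is finitary on $V$ and on all its irreducible
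subvarieties defined over $\Qb$, one can compute a matrix with entries in
$\Q[x]$ that satisfies \eqref{eq:kernel} for every $a\in V$.
\end{itemize}
\end{theorem}
\begin{proof}
$(a)$ By Proposition~\ref{prop:sound}, each $P_j$ vanishes on $R(S,V)$. So
$\rb_\tau\cdot b^j=0$ on $V$ for every run $\tau$ of $S$ live on $V$. For
the other runs, $\rb_\tau$ itself vanishes on $V$. Thus $M$ and $M_\infty$
have the same kernel over $\Qb(V)$, and hence the same rank over $\C(V)$.
Lemma~\ref{lem:complete} gives the second assertion.

$(b)$ For all large $\ell$, the matrix $M$ has the rank of $M_\infty$, so
$\rb_\tau\cdot b^j=0$ on $V$ for every run $\tau$ of $S$. If $\tau$ is live
on $V$, we can cancel $h_\tau$ in the domain $\C[V]$, and $P_j$ vanishes on
$\Gamma_\tau(V)$. Therefore $P_j$ vanishes on $R(S,V)$. For all large
$\ell$, the table of Proposition~\ref{prop:exact} is among
$\mR_1,\dots,\mR_\ell$, so the algorithm stops.

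$(c)$ Run Algorithm~\ref{alg:rec} on $V$, compute the components of
$\Exc(M,V)$, and treat each of them recursively. They are defined over
$\Qb$ and have smaller dimension than $V$, so the process ends. Stack all
the matrices obtained. For each $a\in V$, one of them has the same kernel
at $a$ as $M_\infty$. Adding further rows of $M_\infty$ does not change
this kernel.
\end{proof}

By Example~\ref{ex:classes}(a), part $(c)$ with $V=\C^n$ applies to every
branching loop, and yields a matrix with the property required in
\cite[Theorems 4.2 and 4.18]{BMP}.

\begin{example}
The following procedure $S$ computes geometric sums. It has three bodies,
in which $y$ denotes the result of the latest call.
\begin{enumerate}
\item $(x_2,x_3)\gets(1,x_1)$.
\item $y\gets S(x_1,0,0)$;\ \ $(x_2,x_3)\gets(1+x_1y_2,\,x_1y_3)$.
\item $y\gets S(x_1,0,0)$;\ \ $(x_2,x_3)\gets(y_2,y_3)$;\ \
$y\gets S(x_3,0,0)$;\ \ $(x_2,x_3)\gets(x_2y_2,\,y_3)$.
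\end{enumerate}
The third body passes the result of one call to another. By induction, each
run sends $(a,0,0)$ to $(a,\,1+a+\dots+a^{j-1},\,a^j)$ for some $j\ge1$. So
for $V=\C\times\{0\}^2$, the only context is $(S,V)$. The equations $x_1=a$
and $(a-1)x_2=x_3-1$ define an inductive table. For the third body, this is
the computation $(a-1)x_2y_2=(x_3-1)y_2=y_3-1$.

For $\gb=(1,x_2,x_3)$, the two shortest runs give the rows $(1,1,a)$ and
$(1,1+a,a^2)$. Their kernel is spanned by $(1,a-1,-1)$, and the table
certifies that they form a complete matrix. Hence, for $a\ne0$, the
invariants in $E$ are the scalar multiples of $1+(a-1)x_2-x_3$.
\end{example}

\subsection{Exceptional initial values}

The next statement marks the limits of Theorem~\ref{thm:main}. The
reduction is not ours. It adapts to nonsingular programs the one in
\cite[Theorem 19]{Sch}, which is credited there to Lasota and Pi\'orkowski.

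\begin{proposition}\label{prop:undec}
It is undecidable whether the constant polynomial $1$ is an invariant of a
given nonsingular program started at $0$.
\end{proposition}
\begin{proof}
We reduce from the halting problem for two-counter machines started with
zero counters. Use variables $c_1,c_2,y,z$ and one procedure for each
state, with the initial state as main procedure. The halting state has the
empty body. A state that increments $c_i$ and moves to $B$ has the body
\[
[1,\ c_i\gets c_i+1]\quad B\quad[y-1,\ y\gets y-1].
\]
A state that moves to $B$ if $c_i=0$, and otherwise decrements $c_i$ and
moves to $C$, has the bodies
\[
[1,\ (y,c_i)\gets(y+c_i,\,zc_i)]\quad B
\qquad\text{and}\qquad
[c_i,\ c_i\gets c_i-1]\quad C .
\]
The Jacobian determinants are $1$ or $z$, so the program is nonsingular.

From the initial value $0$, we always have $z=0$, and the counters remain
nonnegative integers. Suppose that the halting state is entered after $t$
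increments. At that moment $y\in\{0,\dots,t\}$, and $y=0$ exactly when
every zero branch was taken with a zero counter. The $t$ pending updates
then require that this value of $y$ differ from $1,\dots,t$. So some run
has $h_\tau(0)\ne0$ if and only if the machine halts. That is, $1$ is an
invariant if and only if the machine does not halt.
\end{proof}

Taking $V=\{0\}$, we see that no algorithm computes complete matrices for
all programs. Also, no algorithm obtains \eqref{eq:kernel} for every
$a\in\C^n$ under the sole assumption that $\mP$ is finitary on $\C^n$.

\section{A bound for nonsingular programs}\label{sec:nonsingular}

Theorem~\ref{thm:main} gives no estimate of the running time. In this
section, we show that for nonsingular programs and $V=\C^n$, the search for
a table can be replaced by an explicit bound.

A program with plain calls is a context-free grammar whose letters are the
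updates. Its runs are the derivation trees. The guard, map and row of a run
depend only on its word $w$, and we write them $h_w$, $F_w$ and $\rb_w$.
Words are executed from left to right. We assume that $S$ has a run, and we
put the program in \emph{binary form}: every procedure has a run, and every
body is empty, a single update, or two calls. This standard transformation
preserves the words of $S$ and increases the size at most linearly. Let $s$
be the number of procedures, and let $d\ge2$ bound the degrees of the $g_i$
and of the update maps. Throughout the section, the program is nonsingular.

Let $K=\C(x_1,\dots,x_n)$, with algebraic closure $\Kb$. For each letter
$i$, the map $f\mapsto f\circ F_i$ embeds $K$ in itself, and $K$ is
algebraic over the image. So this embedding extends to an automorphism
$\sigma_i$ of $\Kb$, which fixes $\C$. For $w=i_1\cdots i_\ell$, put
$\sigma_w=\sigma_{i_1}\circ\dots\circ\sigma_{i_\ell}$, acting coordinatewise
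on vectors. Regarding $\gb$ as a vector in $K^m$ and $F_z$ as a point of
$K^n$, we have
\begin{equation}\label{eq:sigma}
\sigma_w(\gb)=\gb\circ F_w,\qquad F_{uzv}=F_v(\sigma_u(F_z)).
\end{equation}

Fix $b\in K^m$, and let $P=\sum_i b_ig_i(X)\in K[X_1,\dots,X_n]$. A
\emph{witness} is a derivation tree of $S$ whose word satisfies
$P(F_w)\ne0$. Since $h_w\ne0$, this is equivalent to $\rb_w\cdot b\ne0$. We
show that if there is a witness, then there is a short one. We first limit
its branching, and then shorten its unbranched parts.

\subsection{Reducing the branching}

We use canonical trees, a device from the construction of test sets for
context-free languages \cite{KPR}. For each procedure $B$, choose the body
at the root of a derivation tree of $B$ of minimal height. Always expanding
the chosen bodies gives the \emph{canonical tree} of $B$. The minimal
height decreases along its branches, so no procedure repeats on a branch.
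Hence its word $w_B$ has length at most $2^{s-1}$.

A node of a derivation tree is \emph{free} if the subtree rooted there is
not canonical. Subtrees of canonical trees are canonical, so ancestors of
free nodes are free. A \emph{tip} is a free node with no free child. The
word below a tip has length at most $2^s$.

\begin{lemma}\label{lem:tips}
A witness with the fewest free nodes has at most $m-1$ tips.
\end{lemma}
\begin{proof}
Write its word as $w=u_0z_1u_1\cdots z_ku_k$, where $z_j$ is the word below
the $j$th tip. Let $z_j'$ be the word of the canonical tree of the same
procedure. Replacing the subtrees at a nonempty set of tips by canonical
trees lowers the number of free nodes, so the resulting tree is not a
witness.

For $0\le j\le k$, let $U_j\subset\Kb^m$ be the span of the vectors
$\sigma_v(\gb)$, where $v=u_jy_{j+1}u_{j+1}\cdots y_ku_k$ and
$y_i\in\{z_i,z_i'\}$. Then $\dim U_k=1$ and
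\[
U_{j-1}=\sigma_{u_{j-1}}\big(\sigma_{z_j}U_j+\sigma_{z_j'}U_j\big).
\]
Field automorphisms send subspaces to subspaces of the same dimension. Thus
$\dim U_{j-1}\ge\dim U_j$, and equality implies
$\sigma_{z_j}U_j=\sigma_{z_j'}U_j$.

Suppose that equality holds for some $j$, and apply
$\sigma_{u_0z_1\cdots z_{j-1}u_{j-1}}$ to the last identity. It follows
that $\sigma_w(\gb)$ is a linear combination of vectors $\sigma_{w'}(\gb)$,
where each $w'$ arises by replacing a set of tips that includes the $j$th.
All of these satisfy $\sigma_{w'}(\gb)\cdot b=0$, whereas
$\sigma_w(\gb)\cdot b\ne0$. This is a contradiction. Therefore
$m\ge\dim U_0\ge k+1$.
\end{proof}

\subsection{Shortening the paths}

Form a directed graph on the procedures. Each body $BC$ of $A$ gives an
edge $A\to B$ labelled $(\varepsilon,w_C)$ and an edge $A\to C$ labelled
$(w_B,\varepsilon)$, where $\varepsilon$ is the empty word. A path $\pi$
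whose edges are labelled $(u_1,v_1),\dots,(u_t,v_t)$ has the label
$(u_\pi,v_\pi)=(u_1\cdots u_t,\ v_t\cdots v_1)$. If $\pi$ goes from $A$ to
$B$ and $z$ is a word of $B$, then $u_\pi zv_\pi$ is a word of $A$. Define
\[
\Phi_\pi\colon\Kb^n\to\Kb^n,\qquad
\Phi_\pi(c)=F_{v_\pi}(\sigma_{u_\pi}(c)).
\]
The $\sigma_i$ commute with polynomial maps over $\C$, so
$\Phi_{\pi\pi'}=\Phi_\pi\circ\Phi_{\pi'}$. For $Q\in\Kb[X]$, let $Q^u$ be
obtained by applying $\sigma_u^{-1}$ to the coefficients of $Q$. Then
\begin{equation}\label{eq:twist}
Q\big(F_v(\sigma_u(c))\big)=\sigma_u\big((Q^u\circ F_v)(c)\big).
\end{equation}
In particular, $\Phi_\pi$ is continuous for the Zariski topology of
$\Kb^n$.

Call a point of $\Kb^n$ \emph{independent} if its coordinates are
algebraically independent over $\C$. Each point $F_z$ is independent,
because the map $F_z$ is dominant. Call an irreducible subvariety of
$\Kb^n$ \emph{good} if it contains an independent point.

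\begin{lemma}\label{lem:good}
If $Z$ is good, then $\overline{\Phi_\pi(Z)}$ is good and has the same
dimension as $Z$.
\end{lemma}
\begin{proof}
The map $\sigma_u$ is a Zariski homeomorphism that preserves independent
points. So it suffices to treat the map $F_v$. It is dominant and defined
over $\C$, so it preserves independent points. Its Jacobian determinant is
a nonzero polynomial over $\C$, and hence is nonzero at each independent
point. This determinant is therefore nonzero on a dense open subset of $Z$,
and the restriction of $F_v$ to this subset has finite fibres.
\end{proof}

Lemma~\ref{lem:good} lets us apply to the maps $\Phi_\pi$ the counting
argument that Novikov and Yakovenko \cite{NY} use for a
dimension-preserving map. We need the following form of B\'ezout's
inequality \cite{Hei}: over an algebraically closed field, a variety in
affine $n$-space defined by polynomials of degree at most $D\ge1$ has at
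most $D^n$ components.

\begin{proposition}\label{prop:path}
Let $Q\in\Kb[X]$ have degree at most $\delta\ge1$, let $c$ be an
independent point, and put
\[
\phi(t)=t+s\big(\delta d^{\,2^st}\big)^n .
\]
If some path $\pi$ from $A$ to $B_0$ satisfies $Q(\Phi_\pi(c))\ne0$, then
some such path has length at most $\phi^{n+1}(0)$, where $\phi^{n+1}$
denotes the iterate.
\end{proposition}
\begin{proof}
For each procedure $B$, let $X_t(B)$ be the common zero set of the
functions $Q\circ\Phi_\pi$, over the paths from $A$ to $B$ of length at
most $t$. These sets decrease with $t$. By \eqref{eq:twist}, they are
defined by polynomials of degree at most $\delta d^{2^st}$. So there are at
most $\phi(t)-t$ pairs $(B,Z)$ in which $Z$ is a component of $X_t(B)$.
Separating the last edge of a path gives
\begin{equation}\label{eq:chain}
X_{t+1}(B)=X_0(B)\cap\bigcap_{\text{edges }\eta\colon B'\to B}
\Phi_\eta^{-1}\big(X_t(B')\big).
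\end{equation}
Say that $(B,Z)$ is \emph{lost at time $t$} if $Z$ is a good component of
$X_t(B)$ that is not contained in $X_{t+1}(B)$. Let $e_t$ be the largest
dimension of such a $Z$, with $e_t=-1$ if there is none.

\smallskip\noindent\emph{Step 1: $e_{t+1}\le e_t$.}
Let $(B,Z)$ be lost at time $t+1$. By \eqref{eq:chain}, there is an edge
$\eta\colon B'\to B$ such that $\Phi_\eta(Z)$ lies in $X_t(B')$ but not in
$X_{t+1}(B')$. Let $Z'$ be a component of $X_t(B')$ containing
$\Phi_\eta(Z)$. By Lemma~\ref{lem:good}, $Z'$ is good and
$\dim Z'\ge\dim Z$. Moreover, $(B',Z')$ is lost at time $t$.

\smallskip\noindent\emph{Step 2: a good component $Z$ of $X_t(B)$ with
$\dim Z>e_t$ lies in $X_{t'}(B)$ for all $t'\ge t$.}
It is not lost at time $t$, so it is a component of $X_{t+1}(B)$. By
Step~1, $\dim Z>e_{t+1}$, and the argument repeats.

\smallskip\noindent\emph{Step 3: if $e_t\ge0$, then $e_{\phi(t)}<e_t$.}
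Otherwise, at each time $t'$ with $t\le t'\le\phi(t)$, some pair $(B,Z)$
with $\dim Z=e_t$ is lost. A component of $X_t(B)$ that contains $Z$ is
good, and has dimension at most $e_t$ by Step~2. So it equals $Z$. A pair
is lost at most once, so we have found $\phi(t)-t+1$ distinct pairs $(B,Z)$
with $Z$ a component of $X_t(B)$. This contradicts the count above.

\smallskip
Since $e_0\le n$, we have $e_t=-1$ for $t=\phi^{n+1}(0)$. If $c$ were in
$X_t(B_0)$, it would lie in a good component, and by Step~2 in every
$X_{t'}(B_0)$. This contradicts the hypothesis, so $c\notin X_t(B_0)$.
\end{proof}

We write $\exp_0(t)=t$ and $\exp_{j+1}(t)=2^{\exp_j(t)}$.

\begin{theorem}\label{thm:tower}
Let $\mP$ be a nonsingular program in binary form, with $n$ variables and
$s$ procedures. Let $d\ge2$ bound the degrees of $g_1,\dots,g_m$ and of the
update maps. Then the rows $\rb_w$ of the words of $S$ of length at most
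\[
N=\exp_{4m(n+2)}\big(20+n+d+m2^s\big)
\]
form a matrix that is complete on $\C^n$. In particular, a complete matrix
can be computed in primitive recursive time.
\end{theorem}
\begin{proof}
We must show that this matrix and $M_\infty$ have the same kernel over $K$.
So fix $b\in K^m$ for which a witness exists. We construct a witness whose
word has length at most $N$.

Start from a witness with the fewest free nodes. If it has none, its word
is $w_S$, and we are done. Otherwise, by Lemma~\ref{lem:tips}, the free
nodes form a tree with $k\le m-1$ tips, and hence with $k-1$ \emph{forks},
that is, nodes with two free children. This tree splits into $2k-1$ chains.
Each chain starts at the root or at a child of a fork, and descends to the
first tip or fork that it meets. Every node of a chain except the last has
one free child and one canonical subtree. So a chain is a path in our
graph, possibly of length zero, and any path with the same endpoints can be
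substituted for it.

We replace the chains one at a time, keeping the tips and forks. We treat a
chain before those below it, and we treat everything on the right side of a
fork before its left side. When the turn of a chain $\pi$ comes, the
current word has the form
\[
w=u\,u_\pi\,z\,v_\pi\,v ,
\]
where $z$ is the word below the last node of $\pi$. By the choice of order,
all letters of $v$ come from tips or from chains already treated. By
\eqref{eq:sigma} and \eqref{eq:twist},
\[
P(F_w)\ne0\iff Q(\Phi_\pi(F_z))\ne0,\qquad\text{where }Q=P^u\circ F_v .
\]
The same equivalence holds for any path substituted for $\pi$. The degree
of $Q$ is at most $d^{|v|+1}$, regardless of $u$ and $z$. We replace $\pi$
by the path given by Proposition~\ref{prop:path} with $c=F_z$, and the tree
remains a witness.

It remains to count letters. Put $t_0=20+n+d+m2^s$ and $\psi=\exp_2$. The
tips contribute at most $t_0$ letters. Suppose that the tips and the chains
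already treated contribute at most $\ell$ letters, where $\ell\ge t_0$, and
take $\delta=d^{\ell+1}$. For $t\ge\ell$ we have $\ell+1+2^st\le t^2$, so
\[
\phi(t)\le t+s\,d^{\,nt^2}\le t+t\,2^{t^4}\le\psi(t).
\]
As $\phi$ is increasing, the new path has length at most
$L=\psi^{n+1}(\ell)$. The count of letters rises to at most
$\ell+2^sL\le L^2\le\psi^{n+2}(\ell)$. There are fewer than $2m$ chains, so
the final word has length at most $\psi^{2m(n+2)}(t_0)=N$.

For the last assertion, list the words of length at most $N$ generated by
the grammar, and compute their rows.
\end{proof}

\begin{remark}
Without the Jacobian condition, there is no computable bound. To see this,
precede the program of Proposition~\ref{prop:undec} by the update
$x\gets0$, and let $E$ be the space of constants.
\end{remark}

\section{Loops with generic initial values}\label{sec:loops}

In this section, we show that for two classes of loops the bound is linear.
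The argument is the one behind Casorati's classical criterion for linear
dependence in a difference field \cite{Coh}. We write words over the
alphabet $\{1,\dots,k\}$ of branches, and a single-path loop is one with
$k=1$.

\begin{proposition}\label{prop:loops}
The rows $\rb_w$ with $|w|\le N$ form a matrix that is complete on $\C^n$
in each of the following cases:
\begin{itemize}
\item[$(a)$] a nonsingular branching loop, with $N=m-1$;
\item[$(b)$] an arbitrary single-path loop, with $N=m+n-1$.
\end{itemize}
\end{proposition}
\begin{proof}
$(a)$ The row $\rb_w$ is a nonzero multiple of $\sigma_w(\gb)$. Let $U_t$
be the $K$-span of the $\sigma_w(\gb)$ with $|w|\le t$. Since
$\sigma_i(\lambda\,\sigma_w(\gb))=\sigma_i(\lambda)\,\sigma_{iw}(\gb)$ for
$\lambda\in K$, we have $\sigma_i(U_t)\subset U_{t+1}$. So if
$U_t=U_{t+1}$, then $U_t$ is stable under every $\sigma_i$ and contains all
rows. As $\dim U_0=1$, this happens for some $t\le m-1$.

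$(b)$ Let $[h,F]$ be the update. The irreducible varieties
$W_j=\overline{F^j(\C^n)}$ satisfy $W_{j+1}=\overline{F(W_j)}\subset W_j$.
Their dimensions decrease strictly until the sequence becomes constant, so
$F$ restricts to a dominant map from $W=W_n$ to itself.

If $h$ vanishes on $W$, then $h\circ F^n=0$, and all rows with $|w|>n$ are
zero. Otherwise $h\circ F^j\ne0$ for all $j$, so the row of length $j$ is a
nonzero multiple of $\gb\circ F^j$. We claim that each $(\gb\circ F^j)|_W$
is a $\C(W)$-linear combination of those with $j<m$. This is trivial if
$\gb|_W=0$, and otherwise follows from the argument of $(a)$ in the field
$\C(W)$. Pulling back along the dominant map $F^n\colon\C^n\to W$, we find
that each $\gb\circ F^{n+j}$ is a $K$-linear combination of
$\gb\circ F^n,\dots,\gb\circ F^{n+m-1}$.
\end{proof}

These rows may have exponential degree, so we represent polynomials by
division-free straight-line programs with rational constants. Dense and
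sparse input converts to this form in polynomial time. We use two known
facts. Determinants have division-free straight-line programs that can be
built in polynomial time \cite{Ber}. Whether a straight-line program
computes the zero polynomial can be tested in randomized polynomial time
\cite{IM}, rational constants being handled by carrying a denominator at
each step.

Below, $[M;\rb]$ is the matrix $M$ with the row $\rb$ appended, and
$\det_J$ is the minor on the set of columns $J$. The empty minor is $1$.

\begin{algorithm}[H]
\caption{\textsf{GenericInvariants}}\label{alg:loop}
\begin{algorithmic}[1]
\Require A loop as in case $(a)$ or $(b)$ of Proposition~\ref{prop:loops},
and a basis $\gb$ of $E$.
\Ensure Polynomials $\Delta(a)$ and $P_j(a,x)$ as in
Theorem~\ref{thm:loops}.
\State $M\gets$ the matrix with no rows;\quad $J\gets\emptyset$;
\State $L\gets\{\varepsilon\}$ in case $(a)$;\quad
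$L\gets\{w\mid |w|<m+n\}$ in case $(b)$;
\While{$L\ne\emptyset$}
\State remove a word $w$ from $L$;
\If{$\det_{J\cup\{j\}}[M;\rb_w]$ is a nonzero polynomial for some
$j\notin J$}
\State $M\gets[M;\rb_w]$;\quad $J\gets J\cup\{j\}$;
\State in case $(a)$, add $1w,\dots,kw$ to $L$;
\EndIf
\EndWhile
\State \Return $\Delta=\det_J M(a)$ and
$P_j=\det_{J\cup\{j\}}[M(a);\gb(x)]$ for $j\notin J$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:loops}
Let $\mP$ be a nonsingular branching loop or an arbitrary single-path loop.
Algorithm~\ref{alg:loop} returns straight-line programs for a nonzero
polynomial $\Delta$ and for polynomials $P_j$ with the following
properties.
\begin{itemize}
\item[$(i)$] For every $a\in\C^n$, each $P_j(a,\cdot)$ lies in
$I_{\mP(a),E}$.
\item[$(ii)$] If $\Delta(a)\ne0$, the $P_j(a,\cdot)$ form a basis of
$I_{\mP(a),E}$.
\end{itemize}
With randomized zero tests and error probability at most $2^{-\kappa}$, its
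bit complexity is polynomial in $\kappa$ and the size of the input.
\end{theorem}
\begin{proof}
Throughout the algorithm, $M$ has $|J|$ rows and $\det_J M\ne0$. So a row
is appended exactly when it lies outside the $K$-span of the current rows.
In case $(a)$, the final span contains $\gb$ and is stable under every
$\sigma_i$, so $M$ is complete on $\C^n$. In case $(b)$, it is complete by
Proposition~\ref{prop:loops}.

Expand $P_j=\sum_i b^j_i(a)g_i(x)$ along its last row. Then $Mb^j=0$,
because a determinant with a repeated row is zero. So $(i)$ follows from
Lemma~\ref{lem:complete}$(b)$. Moreover, $b^j_j=\pm\Delta$, and $b^j_i=0$
for $i\notin J\cup\{j\}$. If $\Delta(a)\ne0$, then $M(a)$ has rank $|J|$,
and the $m-|J|$ vectors $b^j(a)$ form a basis of its kernel. So $(ii)$
follows from Lemma~\ref{lem:complete}$(a)$.

The algorithm examines at most $km+1$ words in case $(a)$ and $m+n$ words
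in case $(b)$, each of length at most $m+n$. Their rows, and hence all the
minors, have straight-line programs of polynomial size. Each word requires
at most $m$ zero tests. Repeating each test polynomially many times brings
the total error probability below $2^{-\kappa}$.
\end{proof}

\begin{remark}
The fast algorithm of \cite[Theorem 5.5]{BMP} finds the invariants of the
form $f(x)-f(a)$, and its authors ask how this form can be generalized. For
the loops of Theorem~\ref{thm:loops}, every polynomial
$\sum_i b_i(a)g_i(x)$ that is an invariant for all $a$ is a combination of
the $P_j$ with coefficients in $\C(a)$.

They also observe in experiments that the candidates obtained from the
first $m$ iterations are invariants. Proposition~\ref{prop:loops}$(a)$
proves this for nonsingular single-path loops and all initial values
outside a hypersurface.
\end{remark}

\section{Conclusion}

We extended the computation of all polynomial invariants in a given space
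from branching loops to finitary recursive programs. The three results are:
\begin{itemize}
\item Theorem~\ref{thm:main}, for programs finitary on $V$. It covers the
initial values outside a proper subvariety, and all of $V$ when the program
is also finitary on the subvarieties of $V$.
\item Theorem~\ref{thm:tower}, a tower bound for nonsingular programs and
initial values outside a proper subvariety of $\C^n$.
\item Theorem~\ref{thm:loops}, a randomized polynomial-time algorithm for
nonsingular or single-path loops and initial values outside a hypersurface.
\end{itemize}

These results have limits. Being finitary is a hypothesis that
Algorithm~\ref{alg:rec} does not check, although its answer is correct
whenever it stops. Theorem~\ref{thm:loops} does not lower the cost of
finding all invariants at exceptional initial values. We have not
implemented the algorithms. We also do not know whether the tower in
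Theorem~\ref{thm:tower} can be replaced by an elementary bound, even for
the program \eqref{eq:dyck}.

\end{document}
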